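# The spectral gap of a nonnegative symmetric tensor of order at least three vanishes with the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper we study the eigenvalues next to the largest eigenvalue $\rho$ of a weakly irreducible nonnegative homogeneous polynomial map of degree $d\ge2$ in $n\ge2$ variables. When the associated tensor is symmetric, we prove that there is always a complex eigenvalue $\lambda\ne\rho$ with $|\lambda-\rho|\le C\rho/H$. Here $C$ depends only on $d$, and $H\ge n-1$ is the maximal hitting time of the Markov chain given by the Jacobian at the Perron vector. Hence, in contrast with graphs, every connected uniform hypergraph of fixed order at least three has relative spectral gap $O(1/n)$. A lower bound in terms of a second chain shows that the order $1/H$ is exact whenever the two chains have comparable hitting times. If, in addition to symmetry, the first chain has a spectral gap bounded away from zero, then exponentially many eigenvalues, counted with multiplicity, lie near $\rho$. Without symmetry the bound $O(1/n)$ is false. It remains true on average, counting multiplicity, when one suitable component of the map is multiplied by a random factor.

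**Keywords** Nonnegative homogeneous polynomial map · Nonnegative tensor · Spectral gap · Hitting time · Uniform hypergraph

## 1 Introduction

Tensor eigenvalues were defined in [17, 20], and the Perron–Frobenius theory of nonnegative tensors was developed in [4, 11]. It is the basis of the spectral theory of uniform hypergraphs in [6]. The largest eigenvalue can be computed by the power method [11], or by the Newton method of Ni and Qi [18]. Much less is known about the eigenvalues which come next.

Let $\mathcal A$ be a nonnegative tensor of order $m=d+1$ and dimension $n$, and let $P(x)=\mathcal Ax^d$ be the corresponding polynomial map. We call $P$ and $\mathcal A$ weakly irreducible if the digraph with an arc $i\to l$ whenever $x_l$ occurs in $P_i$ is strongly connected.

**Definition 1.1** A number $\lambda\in\mathbb C$ is an eigenvalue of $P$ if
$$P(x)=\lambda x^{[d]}$$
for some $x\in\mathbb C^n\setminus\{0\}$, where $x^{[d]}=(x_1^d,\dots,x_n^d)^T$. Its multiplicity is its order as a root of the characteristic polynomial $\operatorname{Res}(\lambda x^{[d]}-P(x))$, which is monic of degree $nd^{n-1}$. The largest modulus of an eigenvalue is denoted by $\rho=\rho(\mathcal A)$, and the largest modulus of an eigenvalue different from $\rho$ by $r$.

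We use the following known results.

**Theorem 1.1** *Let $\mathcal A$ be nonnegative.*

1. *([11]) If $\mathcal A$ is weakly irreducible, then $\rho$ is an eigenvalue with a positive eigenvector, and no other eigenvalue has a positive eigenvector.*
2. *([9]) If $\mathcal A$ is weakly irreducible, then the multiplicity of $\rho$ equals the number of its complex eigenvectors up to scaling.*
3. *([21]) If $\mathcal A$ is symmetric, then $\rho$ is an eigenvalue and $\rho=\max\{\mathcal Ax^m: x\ge0,\ \sum_i x_i^m=1\}$.*

Ni and Qi [18, Sect. 5] explain the slow convergence of the power method in their experiments by $r$ being close to $\rho$. They close by suggesting the computation of the other eigenvalues. The convergence theorem of [11] on which they rely concerns the second eigenvalue of a Jacobian matrix. This raises the question of what the gap $1-r/\rho$ of the map itself measures, and how large it can be. For symmetric matrices it can stay bounded away from zero as $n\to\infty$, as it does for expander graphs.

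We show that this never happens for $d\ge2$. For every weakly irreducible symmetric nonnegative tensor of order at least three,
$$\frac{c}{H'}\ \le\ 1-\frac r\rho\ \le\ \frac CH\ \le\ \frac{C}{n-1}. \tag{1.1}$$
Here $H$ and $H'$ are the maximal hitting times of two explicit Markov chains on $n$ states, and $c,C>0$ depend only on the order. Thus the gap is controlled by hitting times, whereas the power method is controlled by a relaxation time. In even order the upper bound cannot be obtained from real eigenvectors alone (Example 2.1).

The earlier results on $r$ known to us treat special families. Cooper and Dutle [7] computed the spectrum of the all-ones tensor, and Bu, Chen and Shi [3] determined the second largest modulus for power hypergraphs. The second eigenvalue studied in [12, 16] is a tensor norm, which is a different quantity.

Our proof follows eigenvalues along a path of tensors. Cooper [5] proposed this approach, with the derivative formula used below, as a route to a Weyl inequality. Its difficulty is that the formula has the denominator $\sum_i x_i^m$, which may vanish for a complex eigenvector. We bound this denominator from below near the top of the spectrum. The role of the hitting time was suggested to us by the theorem of Peres and Revelle [19] on lamplighter walks.

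In Sect. 2 we associate a Markov chain with a symmetric tensor. The homotopy is constructed in Sect. 3. In Sect. 4 we prove (1.1) and count the eigenvalues near $\rho$. Maps without symmetry are treated in Sect. 5, and Sect. 6 contains some comments.

Throughout, $d\ge2$, $n\ge2$ and $V=\{1,\dots,n\}$. The principal subtensor on $U\subset V$ is $\mathcal A_U$, and $\mathbf 1_U$ is the indicator vector of $U$. Unless stated otherwise, $c,C,c_1,C_1,\dots$ are positive constants depending only on $d$, and the unnumbered ones may change from line to line.

We need four standard properties of the resultant of $n$ forms of degree $d$ [13, 20].

- It is homogeneous of degree $d^{n-1}$ in each form.
- If the $i$-th form is $x_i^d$ for every $i\in S$, then it is, up to sign, the $d^{|S|}$-th power of the resultant of the other forms restricted to $x_S=0$.
- If $\mathcal A_U$ is a direct summand of $\mathcal A$, then the characteristic polynomial of $\mathcal A$ is divisible by the $d^{n-|U|}$-th power of that of $\mathcal A_U$.
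- The sum of the eigenvalues is $d^{n-1}\sum_i a_{i\cdots i}$.

## 2 A nonnegative symmetric tensor and its associated Markov chain

In Sects. 2–4, $\mathcal A$ is nonnegative, symmetric and weakly irreducible.

**Example 2.1** Let all entries of $\mathcal A$ be $1$, so that $P_i(x)=(x_1+\dots+x_n)^d$. If $\lambda\neq0$, then all $x_i^d$ are equal. Hence the nonzero eigenvalues are the nonzero numbers $(\omega_1+\dots+\omega_n)^d$ with $\omega_i^d=1$, as in [7]. Thus $\rho=n^d$, and
$$1-\frac r\rho\sim\frac{d\,(1-\cos(2\pi/d))}{n}\qquad(n\to\infty).$$
Nevertheless the power method converges in one step. If $m$ is even, then only $\rho$ and $0$ have real eigenvectors.

Let $u>0$ be the eigenvector of $\rho$ with $\sum_i u_i^m=1$. Let $I=(I_1,\dots,I_m)$ be a random tuple with
$$\Pr\big(I=(i_1,\dots,i_m)\big)=a_{i_1\cdots i_m}u_{i_1}\cdots u_{i_m}/\rho .$$
Its law is invariant under permutations, and each $I_k$ has the law $\pi_i=u_i^m$. The substitution $x_i=u_iz_i$, $\lambda=\rho(1-\kappa)$ turns the eigenvalue problem into
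$$Q(z)=(1-\kappa)z^{[d]},\qquad Q_i(z)=\mathbb E[z_{I_2}\cdots z_{I_m}\mid I_1=i],$$
and preserves multiplicities.

**Definition 2.1** The associated chain of $\mathcal A$ has the transition matrix
$$M_{il}=\Pr(I_2=l\mid I_1=i).$$
Its second largest eigenvalue is denoted by $1-\gamma$. Its maximal hitting time $H$ is the maximum, over $i$ and $j$, of the expected number of steps needed to reach $j$ from $i$.

The matrix $M=Q'(\mathbf 1)/d$ is similar to the Jacobian of $(P/\rho)^{[1/d]}$ at $u$. It is irreducible, and reversible with respect to $\pi$. For $\varphi\in\mathbb C^n$ put
$$\pi(\varphi)=\sum_i\pi_i\varphi_i,\qquad \|\varphi\|^2=\pi(|\varphi|^2),\qquad \mathcal E(\varphi)=\tfrac12\mathbb E|\varphi_{I_1}-\varphi_{I_2}|^2 .$$
The following facts are standard [1, 15]. The Poincaré inequality and the commute time identity give
$$\|\varphi-\pi(\varphi)\|^2\le\mathcal E(\varphi)/\gamma,\qquad |\varphi_i-\varphi_l|^2\le2H\,\mathcal E(\varphi). \tag{2.1}$$
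If $h_i$ is the expected hitting time of $j$ from $i$, then
$$h_j=0,\qquad h-Mh=\mathbf 1-\mathbf 1_{\{j\}}/\pi_j . \tag{2.2}$$
Moreover, $j$ can be chosen so that $\pi(h)\ge H/2$ [15, Lemma 10.2]. The $j$-th equation in (2.2) gives $1/\pi_j\le1+H$ for every $j$, and so $H\ge n-1$.

We shall use the two forms
$$N(z)=\sum_i\pi_iz_i^m,\qquad W(z)=N(z)-\mathbb E[z_{I_1}\cdots z_{I_m}].$$
By symmetry, the eigenvalue equation is $\nabla W=\kappa\nabla N$.

For $\zeta\in\mathbb C^m$ write $\zeta_k=|\zeta_k|s_k$ with $|s_k|=1$, taking $s_k=1$ if $\zeta_k=0$, and put $a_k=|\zeta_k|^{m/2}$. For $|\omega|=1$ define
$$e_\omega(\zeta)=\frac1m\sum_k|\zeta_k|^m-\operatorname{Re}\Big(\bar\omega\,\zeta_1\cdots\zeta_m\cdot\frac1m\sum_k\bar s_k^{\,m}\Big).$$

**Lemma 2.1**

1. *For all $k,l$ we have $|a_ks_k^m-a_ls_l^m|^2\le Ce_\omega(\zeta)$.*
2. *If $\zeta'$ differs from $\zeta$ only in the first entry, then $|a_1s_1-a_1's_1'|^2\le C(e_\omega(\zeta)+e_\omega(\zeta'))$.*
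3. *Let $y\in\mathbb R^n$ and $z_i=\operatorname{sign}(y_i)|y_i|^{2/m}$. If $y\ge0$ or $m$ is even, then $N(z)=\|y\|^2$ and $W(z)\le C\mathcal E(y)$.*

*Proof* Let $A$ and $G$ be the arithmetic and geometric means of $a_1^2,\dots,a_m^2$. Then
$$e_\omega(\zeta)=A-G+\frac G{2m}\sum_k|s_1\cdots s_m-\omega s_k^m|^2 .$$
Kober's inequality [14] states that
$$\frac1{m(m-1)}\sum_{k<l}(a_k-a_l)^2\le A-G\le\frac1m\sum_{k<l}(a_k-a_l)^2. \tag{2.3}$$
Let $a=\max_k a_k$. If $\min_k a_k\le a/2$, then $A-G\ge ca^2$. Otherwise $G\ge a^2/4$. In both cases
$$|a_k-a_l|^2+a^2|s_1\cdots s_m-\omega s_k^m|^2\le Ce_\omega(\zeta). \tag{2.4}$$
Part 1 follows by the triangle inequality. For part 2, use
$$|a_1s_1-a_1's_1'|\le|a_1-a_2|+|a_1'-a_2|+a_2|s_1s_2\cdots s_m-s_1's_2\cdots s_m|,$$
and compare both products with $\omega s_2^m$ by (2.4).

For part 3, $W(z)$ is the expectation of $\frac1m\sum_kz_{I_k}^m-\prod_kz_{I_k}$. If the numbers $y_{I_k}$ do not take both signs, this expression is bounded by (2.3). If they do, it is at most $2\max_k y_{I_k}^2\le2\max_{k,l}(y_{I_k}-y_{I_l})^2$. $\square$

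For $S\subset V$ and $p\ge0$ we consider the perturbed problem
$$Q_i(z)=\big(1-\kappa+p\mathbf 1_S(i)\big)z_i^d\quad(i\in V),\qquad \sum_i\pi_i|z_i|^m=1. \tag{2.5}$$
For a solution, let $s_i$ now denote the phase of $z_i$, and put
$$y_i=|z_i|^{m/2}s_i^m,\qquad T=\sum_{i\in S}\pi_i|z_i|^m,\qquad z_I=(z_{I_1},\dots,z_{I_m}).$$

**Lemma 2.2** *Every solution of (2.5) has the following properties.*

1. *$\operatorname{Re}\kappa=\mathbb Ee_1(z_I)+pT\ge c\,\mathcal E(y)+pT$.*
2. *If $p=0$ and $1-\kappa=|1-\kappa|\,\omega$ with $|\omega|=1$, then $1-|1-\kappa|=\mathbb Ee_\omega(z_I)$.*
3. *There is $c_1\in(0,1/2]$ such that $|\kappa|\le c_1\gamma$ implies $|N(z)|\ge1/2$.*

*Proof* Multiply the $i$-th equation by $\pi_iz_i\bar s_i^{\,m}$ and sum over $i$. Since the law of $I$ is symmetric,
$$\mathbb E\Big[z_{I_1}\cdots z_{I_m}\cdot\frac1m\sum_k\bar s_{I_k}^{\,m}\Big]=1-\kappa+pT .$$
Together with Lemma 2.1(1), this gives parts 1 and 2.

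Let $\sigma=\|y-\pi(y)\|$. By part 1 and (2.1), $\sigma^2\le C|\kappa|/\gamma\le1/9$ if $c_1$ is small. We have $\|y\|=1$ and $N(z)=\pi(|y|\,y)$. By the Cauchy–Schwarz inequality,
$$|N(z)|\ge|\pi(y)|\,\pi(|y|)-\sigma\ge1-\sigma^2-\sigma\ge1/2 .\qquad\square$$

The next lemma is the place where tensors differ from matrices.

**Lemma 2.3** *Let $g$ be the multiplicity of $\rho$. For $j\in V$, let $g_j$ be the multiplicity of $\rho(\mathcal A_{V\setminus\{j\}})$ as an eigenvalue of $\mathcal A_{V\setminus\{j\}}$. Then $dg_j>g$.*

*Proof* For $U\subset V$, let $\Gamma_U$ be the group of all $\theta\in(\mathbb Z/m)^U$ such that $\theta_{i_1}+\dots+\theta_{i_m}=0$ for each positive entry $a_{i_1\cdots i_m}$ of $\mathcal A_U$. By Lemma 2.2(1), (2.4) and connectedness, the eigenvectors for $\kappa=0$ are the multiples of the vectors of $m$-th roots of unity given by $\Gamma_V$; see also [10]. Hence $g=|\Gamma_V|/m$ by Theorem 1.1(2).

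The tensor $\mathcal A_{V\setminus\{j\}}$ is the direct sum of its connected components. Let $U$ be a component with the largest spectral radius. The same formula applies to $\mathcal A_U$, trivially so if $|U|=1$. Therefore
$$dg_j\ge d^{\,n-|U|}|\Gamma_U|/m .$$
It remains to show that the kernel of the restriction $\Gamma_V\to\Gamma_U$ has fewer than $d^{\,n-|U|}$ elements.

Starting from $U$, we reveal the coordinates of an element of the kernel in steps. As long as some index is unrevealed, there is a positive entry having both revealed and unrevealed indices. Suppose that it has $k$ distinct unrevealed indices, occurring $b_1,\dots,b_k$ times. Put $b=\gcd(m,b_1,\dots,b_k)$, so that $kb\le d$. The equation of this entry leaves at most $bm^{k-1}$ choices for the $k$ new coordinates.

If $k=1$, then $b$ is a proper divisor of $m$, and $b\le m/2<d$. If $2\le k\le d$, then $(1+1/d)^{k-1}<k$, and $bm^{k-1}\le dm^{k-1}/k<d^k$. Multiplying these bounds over all steps proves the lemma. $\square$

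## 3 A homotopy for the eigenvalues near the largest eigenvalue

In this section we let $p$ decrease from $\infty$ to $0$ in (2.5). Let $S$ be a nonempty proper subset of $V$, and put
$$\kappa_S=1-\rho(\mathcal A_{V\setminus S})/\rho .$$
By Theorem 1.1(3),
$$0\le\kappa_S\le W(z)/N(z)\quad\text{for every nonzero } z\ge0 \text{ which vanishes on } S. \tag{3.1}$$
Let $g_S$ be the multiplicity of $\rho(\mathcal A_{V\setminus S})$ as an eigenvalue of $\mathcal A_{V\setminus S}$.

**Lemma 3.1** *The eigenvalues $\kappa$ of (2.5), counted with multiplicity, can be arranged into continuous, piecewise differentiable branches $\kappa(p)$, $p\ge0$. Exactly $d^{|S|}g_S$ branches tend to $\kappa_S$ as $p\to\infty$.*

*Proof* The eigenvalues are the roots of
$$\chi_p(\kappa)=\operatorname{Res}\big((1-\kappa+p\mathbf 1_S(i))z_i^d-Q_i(z):\ i\in V\big).$$
This is a polynomial in $p$ and $\kappa$, whose leading coefficient in $\kappa$ is $\pm1$. Its roots are analytic algebraic functions of $p$ away from finitely many points, and can be joined continuously at these points. The resulting branches are semialgebraic, so each has a limit in $\mathbb C\cup\{\infty\}$.

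Divide the forms with $i\in S$ by $p$. They tend to $z_i^d$ as $p\to\infty$. Hence $p^{-|S|d^{n-1}}\chi_p$ tends, up to sign, to the $d^{|S|}$-th power of the characteristic polynomial of $\mathcal A_{V\setminus S}/\rho$, evaluated at $1-\kappa$. Hurwitz's theorem gives the number of branches. $\square$

**Lemma 3.2** *Let $\kappa(p)$ be a branch. For all but finitely many $p$ with $|\kappa(p)|\le c_1\gamma$, there is a solution $z$ of (2.5) with $\kappa=\kappa(p)$ such that*
$$|\kappa'(p)|\le2T .$$

*Proof* The set of pairs $(p,z)$ satisfying (2.5) with $\kappa=\kappa(p)$ is semialgebraic and has nonempty fibres. It therefore has a semialgebraic section $z(p)$, which is continuously differentiable outside a finite set [8]. Put
$$F(z,p,\kappa)=W(z)+p\sum_{i\in S}\pi_iz_i^m-\kappa N(z).$$
Equation (2.5) says that $\nabla_zF=0$. Euler's identity then gives $F=0$. Differentiating $F(z(p),p,\kappa(p))=0$, we obtain
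$$\kappa'(p)\,N(z)=\sum_{i\in S}\pi_iz_i^m .$$
The conclusion follows from Lemma 2.2(3). $\square$

Neither lemma requires the eigenvalues to be simple or the eigenvectors to be isolated.

## 4 Estimates of the spectral gap

Lemma 3.2 is useful when $\gamma$ is large compared with $1/H$. The remaining case is handled by real eigenvectors. In even order the following argument is of the mountain pass type, related to the variational theory of the $p$-Laplacian of a graph [2].

**Lemma 4.1** *There is an eigenvalue $\lambda\ne\rho$ with $|\lambda-\rho|\le C\gamma\rho$.*

*Proof* We first prove a criterion. Let $\kappa_0>0$. Suppose that a path in $\mathbb R^n\setminus\{0\}$ joins $\mathbf 1$ to a point $z^*$ which is not a positive multiple of $\mathbf 1$. Suppose also that
$$W\le\kappa_0N\ \text{ on the path},\qquad W(z^*)\le\kappa N(z^*)\ \text{ for } 0<\kappa\le\kappa_0. \tag{4.1}$$
We claim that there is an eigenvalue $\kappa\in(0,\kappa_0]$.

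Assume that there is none, and identify rays with points of the unit sphere. By Euler's identity, $0$ is a regular value of $W-\kappa N$ on the sphere for every $\kappa\in(0,\kappa_0]$. By Ehresmann's theorem, the sets $D_\kappa=\{W-\kappa N\le0\}$ form a trivial bundle over this interval. Every $D_\kappa$ contains both $\mathbf 1$ and $z^*$. These points lie in one component of $D_{\kappa_0}$, and hence in one component of every $D_\kappa$.

On the other hand, (2.3) shows that $W>0$ at every nonconstant positive vector. So for small $\kappa$ the set $D_\kappa$ misses the boundary of a small ball which contains $\mathbf 1$ but not $z^*$. This contradiction proves the claim.

Let $\varphi$ be a real eigenvector of $M$ for $1-\gamma$, with $\|\varphi\|=1$. Then $\pi(\varphi)=0$ and $\mathcal E(\varphi)=\gamma$.

If $m$ is even, take $y=(\cos t)\mathbf 1+(\sin t)\varphi$ for $t$ between $0$ and $\pi$, and define $z$ as in Lemma 2.1(3). Then $N(z)=1$ and $W(z)\le C\gamma$. Thus (4.1) holds with $z^*=-\mathbf 1$ and $\kappa_0=C\gamma$.

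Let $m$ be odd. Put
$$\beta_i=1-\Pr(I_2=\dots=I_m=i\mid I_1=i)>0,$$
and choose $l$ with $\beta_l$ maximal. We may assume that $\varphi_l\le0$. Let $\varphi_+$ be the positive part of $\varphi$, and let $\psi=\varphi_+/\|\varphi_+\|$. From $M\varphi_+\ge M\varphi$ we get $\mathcal E(\psi)\le\gamma$.

The path has two pieces. The first is $z=y^{[2/m]}$ with $y=(1-t)\mathbf 1+t\psi$, $0\le t\le1$. On it $N\ge1/2$ and $W\le C\gamma$. It ends at $z^+=\psi^{[2/m]}$, and $z^+_l=0$.

The second piece is $z=z^+-b\mathbf 1_{\{l\}}$ with $0\le\pi_lb^m\le1$. Let $k$ be the number of occurrences of $l$ in $I$. Then $N(z)=1-\pi_lb^m$ and
$$W(z)=W(z^+)-\pi_l\beta_lb^m-\mathbb E\big[z_{I_1}\cdots z_{I_m};\ 0<k<m\big].$$
When $0<k<m$, Young's inequality and $\psi_l=0$ give
$$|z_{I_1}\cdots z_{I_m}|\le\frac k{2m}b^m+C\max_{i,i'}(\psi_{I_i}-\psi_{I_{i'}})^2 .$$
Since $\mathbb E[k/m;\ 0<k<m]=\pi_l\beta_l$, it follows that
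$$W(z)\le C\gamma-\tfrac12\pi_l\beta_lb^m .$$

Take $\kappa_0=2C\gamma$, where $C$ is valid for both pieces. If $\beta_l\ge2\kappa_0$, then $W\le\kappa_0N$ on the whole path. At its end $N=0$ and $W\le0$, so (4.1) holds.

If $\beta_l<2\kappa_0$, consider any eigenvector at a coordinate $i$ of maximal modulus. The $i$-th equation gives $|\kappa|\le2\beta_i\le4\kappa_0$. The mean of all the eigenvalues $\kappa$ is $\frac1n\sum_i\beta_i>0$, so one of them is nonzero. $\square$

Now we prove the main result.

**Theorem 4.1** *Let $\mathcal A$ be a weakly irreducible symmetric nonnegative tensor of order $m\ge3$ and dimension $n\ge2$. Then $\mathcal A$ has an eigenvalue $\lambda\ne\rho$ such that*
$$|\lambda-\rho|\le\frac{C\rho}{H}\le\frac{C\rho}{n-1},$$
*where $C$ depends only on $m$. In particular, $1-r/\rho\le C/H$.*

*Proof* Choose $j$ so that the function $h$ in (2.2) satisfies $\pi(h)\ge H/2$, and let $S=\{j\}$. By (2.2), $\mathcal E(h)=\pi(h)$. Taking $z=h^{[2/m]}$ in (3.1) and using Lemma 2.1(3), we obtain
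$$\kappa_S\le C\,\frac{\pi(h)}{\|h\|^2}\le\frac{C}{\pi(h)}\le\frac{C_0}H .$$
By Lemmas 2.3 and 3.1, more than $g$ branches tend to $\kappa_S$. We follow any one of them in the variables
$$q=p\,\pi_jH,\qquad K=H|\kappa| .$$
Lemma 3.2 gives
$$|dK/dq|\le2|z_j|^m\quad\text{as long as } K\le c_1\gamma H. \tag{4.2}$$

We need two bounds for $z_j$. By Lemma 2.2(1) and (2.1), $|y_j-y_i|^2\le CK$ for all $i$. Some $i$ has $|y_i|\le1$, and so
$$|z_j|^m\le C_1(1+K). \tag{4.3}$$

For the second bound put $v_i=|z_i|^d$, so that $\pi(v)\le1$. The inequality of the means gives $|Q_i(z)|\le(Mv)_i$. Hence (2.5) implies
$$v-Mv\le|\kappa|\,v-p\,v_j\mathbf 1_{\{j\}} .$$
Multiply the $i$-th inequality by $\pi_i(H-h_i)\ge0$ and sum. By reversibility and (2.2), the left side becomes $v_j-\pi(v)$. The right side is at most $K\pi(v)-qv_j$. Therefore
$$|z_j|^m\le\Big(\frac{1+K}{1+q}\Big)^{m/d}. \tag{4.4}$$

Since $m/d>1$, there is $q_0$, depending only on $m$, such that
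$$2(C_0+2)^{m/d}\int_{q_0}^\infty(1+q)^{-m/d}\,dq<1 .$$
Put $C_2=(C_0+2)e^{2C_1q_0}$.

Suppose first that $c_1\gamma H\ge C_2$. We have $K(\infty)\le C_0$. Integrating (4.2) with (4.4) shows that $K$ cannot reach $C_0+1$ on $[q_0,\infty)$. On $[0,q_0]$, (4.2), (4.3) and Gronwall's inequality give $1+K\le C_2$. By continuity, the condition in (4.2) holds throughout.

Thus at $p=0$ more than $g$ eigenvalues, counted with multiplicity, satisfy $|\kappa|\le C_2/H$. The eigenvalue $\kappa=0$ has multiplicity $g$, so one of them is nonzero.

If instead $c_1\gamma H<C_2$, then $\gamma\le C/H$, and Lemma 4.1 gives the conclusion. $\square$

The adjacency tensor of an $m$-uniform hypergraph has the entry $1/d!$ at every ordering of every edge [6]. The Laplacian tensor is $\mathcal L=\mathcal D-\mathcal A$, where $\mathcal D$ is the diagonal tensor of degrees.

**Corollary 4.1** *Consider a connected $m$-uniform hypergraph with $m\ge3$, $n$ vertices and minimum degree $\delta\geq1$. Its adjacency tensor has an eigenvalue $\lambda\neq\rho$ with $|\lambda-\rho|\le C\rho/n$. Its Laplacian tensor has a nonzero eigenvalue of modulus at most $C\delta/n$.*

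*Proof* The first statement is Theorem 4.1. For the second, let $\Delta$ be the maximum degree and $\mathcal U$ the unit tensor. The nonnegative tensor $\Delta\mathcal U-\mathcal L$ has spectral radius $\Delta$, and its measure $\pi$ is uniform. At a vertex $j$ of degree $\delta$ we have $1-M_{jj}=\delta/\Delta$, so (2.2) gives $n-1\le H\delta/\Delta$. Now apply Theorem 4.1. $\square$

For the lower bound we need a second chain. Given $I$, choose $I_1'$ by resampling $I_1$ from its conditional law given $(I_2,\dots,I_m)$. The matrix
$$M'_{il}=\Pr(I_1'=l\mid I_1=i)$$
is reversible with respect to $\pi$. Let $H'$ be its maximal hitting time, with $H'=\infty$ if $M'$ is reducible.

**Theorem 4.2** *Under the assumptions of Theorem 4.1, $1-r/\rho\ge c/H'$.*

*Proof* Assume that $H'<\infty$. Let $z$ solve (2.5) with $p=0$, and suppose that $H'(1-|1-\kappa|)\le\eta^2$. We show that $\kappa=0$ if $\eta$ is a small enough constant.

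Put $\xi_i=|z_i|^{m/2}s_i$. Lemmas 2.1(2) and 2.2(2) give
$$\mathbb E|\xi_{I_1}-\xi_{I_1'}|^2\le C(1-|1-\kappa|).$$
The second inequality of (2.1), applied to $M'$, yields $|\xi_i-\xi_l|\le C\eta$ for all $i,l$. Since $\|\xi\|=1$, after a rotation we have $|z_i-1|\le C\eta$ for all $i$.

Let $b=\sum_i\pi_iz_i^d\bar z_i\big/\sum_i\pi_iz_i^d=1+O(\eta)$. Multiply $Q_i(z)-z_i^d=-\kappa z_i^d$ by $\pi_i(\bar z_i-b)$ and sum. We get
$$\mathbb E\big[(z_{I_2}\cdots z_{I_m}-z_{I_1}^d)(\bar z_{I_1}-b)\big]=0. \tag{4.5}$$
Taylor's formula gives
$$z_{I_2}\cdots z_{I_m}-z_{I_1}^d=z_{I_1}^{d-1}\sum_{k\ge2}(z_{I_k}-z_{I_1})+O\Big(\sum_{k\ge2}|z_{I_k}-z_{I_1}|^2\Big).$$
The remainder contributes $O(\eta)\mathcal E(z)$ to (4.5). With $f(\zeta)=\zeta^{d-1}(\bar\zeta-b)$, symmetry shows that the main term contributes
$$-\frac d2\,\mathbb E\big[(z_{I_2}-z_{I_1})(f(z_{I_2})-f(z_{I_1}))\big].$$
Within distance $C\eta$ of $1$ we have $f(\zeta)-f(\zeta')=\overline{\zeta-\zeta'}+O(\eta|\zeta-\zeta'|)$. So (4.5) reads $(d+O(\eta))\mathcal E(z)=0$. For small $\eta$ the vector $z$ is therefore constant, and $\kappa=0$. $\square$

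Theorems 4.1 and 4.2 prove (1.1). They determine the order of the gap whenever $H'=O(H)$.

**Example 4.1** Suppose that all entries of $\mathcal A$ lie in $[1,B]$. Then $u_i^d/u_l^d\le B$, so all entries of $M'$ are of order $1/n$. Hence $1-r/\rho$ is of order $1/n$, with constants depending on $m$ and $B$.

**Example 4.2** Fix $D$ and let $V=(\mathbb Z/\ell)^D$, so that $n=\ell^D$. Take as edges all $m$-subsets of translates of $\{0,\dots,m\}^D$. The measure $\pi$ is uniform. Both chains have bounded range and move to each lattice neighbour with probability bounded below. Their Dirichlet forms, and hence their commute times, are comparable with those of the simple random walk. By [15, Chap. 10], the gap is of order $n^{-2}$ for $D=1$, $(n\log n)^{-1}$ for $D=2$, and $n^{-1}$ for $D\ge3$.

When the associated chain is an expander, the homotopy produces many more eigenvalues.

**Theorem 4.3** *Under the assumptions of Theorem 4.1, let $0<\varepsilon\le c_1\gamma$. Then the disc $|\lambda-\rho|\le\varepsilon\rho$ contains at least $d^{\lfloor c\gamma^2\varepsilon n\rfloor}$ eigenvalues, counted with multiplicity.*

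*Proof* Let $k=\lfloor c\gamma^2\varepsilon n\rfloor$. Since $\gamma\le2$ and $c$ is small, we may assume that $1\le k\le n/2$. Let $S$ consist of $k$ indices with the smallest $\pi_i$, so that $\pi(S)\le k/n$. Taking $z=\mathbf 1_{V\setminus S}$ in (3.1) gives $\kappa_S\le2m\pi(S)$. By Lemma 3.1, at least $d^k$ branches tend to $\kappa_S$.

Follow one of them, and suppose that $|\kappa|\le c_1\gamma\le1$. Lemma 2.2(1) and (2.1) give
$$T\le|\kappa|/p,\qquad T\le2\pi(S)+C|\kappa|/\gamma. \tag{4.6}$$
For $i\in S$, equation (2.5) gives $p|z_i|^d\le\sum_lM_{il}|z_l|^d$. By Jensen's inequality,
$$p^{m/d}\,T\le\sum_{i\in S}\pi_i\sum_lM_{il}|y_l|^2\le2T+4\mathcal E(y).$$
Hence
$$T\le Cp^{-m/d}|\kappa|\qquad(p\ge4). \tag{4.7}$$

Put $B=|\kappa|+\pi(S)$, so that $|B'|\le2T$ by Lemma 3.2. As $p$ decreases, (4.7) shows that $B$ grows by at most a factor $C$ on $[4,\infty)$. The first bound in (4.6) gives a factor $(4/\gamma)^2$ on $[\gamma,4]$. The second gives a factor $C$ on $[0,\gamma]$. Thus
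$$B\le\frac{Ck}{\gamma^2n}<\varepsilon$$
if $c$ is small. By continuity, the condition $|\kappa|\le c_1\gamma$ holds down to $p=0$. $\square$

## 5 Maps without symmetry

In this section $P$ is any weakly irreducible nonnegative homogeneous polynomial map of degree $d\ge2$. We first show that symmetry cannot be removed from Theorem 4.1.

**Theorem 5.1** *With indices taken modulo $n$, let*
$$P_i(x)=\frac1d\sum_{k=1}^dx_{i+1}^k\Big(\frac{x_1+\dots+x_n}n\Big)^{d-k}.$$
*For all large $n$, the eigenvalue $\rho=1$ is simple, and $1-r\ge c\,(\log\log n)/n$.*

*Proof* The map is weakly irreducible and $P(\mathbf 1)=\mathbf 1$, so $\rho=1$. Put $f(\zeta,a)=\frac1d\sum_{k=1}^d\zeta^ka^{d-k}$ and $\alpha=(d+1)/(2d)<1$. We have
$$|f(\zeta,a)|\le\frac1d\sum_{k=1}^d|\zeta|^k|a|^{d-k}\le\alpha|\zeta|^d+(1-\alpha)|a|^d .$$
Equality holds throughout only if $\zeta=a$. For $a=1$ and $\zeta$ near $1$, the two differences are at least $c(\arg\zeta)^2$ and $c(|\zeta|-1)^2$. By homogeneity and compactness,
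$$|f(\zeta,a)|\le\alpha|\zeta|^d+(1-\alpha)|a|^d-c(|\zeta|+|a|)^{d-2}|\zeta-a|^2. \tag{5.1}$$

Let $(\lambda,x)$ be an eigenpair with $1-|\lambda|\le K/n$, where $K=c_2\log\log n$ and $c_2$ is small. We show that $x$ is constant. By Theorem 1.1(2), this proves both assertions.

Let $a$ be the mean of the $x_i$, and normalize by $\frac1n\sum_i|x_i|^d=1$. Then $|a|\le1$, and summing (5.1) gives
$$1-|\lambda|\ge(1-\alpha)(1-|a|^d)+\frac cn\sum_i(|x_i|+|a|)^{d-2}|x_i-a|^2 .$$
Thus $|a|\ge1/2$. After dividing $x$ by $a$,
$$\sum_i|x_i-1|^2\le CK,\qquad \lambda x_i^d=f(x_{i+1},1). \tag{5.2}$$
Some two consecutive coordinates are within $C\sqrt{K/n}$ of $1$. Hence $|\lambda-1|\le n^{-1/3}$.

Let $\Phi(\zeta)=(f(\zeta,1)/\lambda)^{1/d}$, with the principal root. For $\lambda=1$ we have $\Phi(1)=1$ and $\Phi'(1)=\alpha$. So there is a small closed disc $D$ about $1$, independent of $n$, which $\Phi$ maps into itself as a uniform contraction. We take $D$ disjoint from its rotations by the nontrivial $d$-th roots of unity. If $x_{i+1}\in D$, then $x_i=\omega\Phi(x_{i+1})$ with $\omega^d=1$, and $x_i\in D$ exactly when $\omega=1$.

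If all $x_i$ lie in $D$, then they form a periodic orbit of a contraction, and $x$ is constant.

Otherwise, by (5.2), between $1$ and $CK$ coordinates lie outside $D$. So there is $i$ such that $x_i\notin D$ and $x_{i+1},\dots,x_{i+\ell}\in D$ with $\ell\ge\sqrt n$. The contraction gives $x_{i+1}=1+O(n^{-1/3})$, and hence $x_i=\omega+O(n^{-1/3})$ with $\omega\ne1$. Since $f(\omega,1)=0$,
$$|x_{i-1}|^d\le Cn^{-1/3}.$$
For $|\zeta|\le1$ we have $|f(\zeta,1)|\le|\zeta|$. Since $|\lambda|\ge1/2$, it follows that $(|x_{l-1}|/2)^d\le|x_l|/2$ whenever $|x_l|\le1$. Therefore $|x_{i-k}|\le1/2$ for $1\le k\le c\log\log n$, with $c$ independent of $c_2$. This contradicts (5.2) when $c_2$ is small. $\square$

We now show that such a gap does not survive the rescaling of one component. We use the following estimate from potential theory.

**Lemma 5.1** *Let $v\ge0$ be superharmonic in the unit disc, and let $v(w_0)\le\varepsilon$ for some $|w_0|\le1/2$. Then, with an absolute constant $C$,*
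$$\int_{1-2\delta}^{1-\delta}\ \sup_{|w|=t}v(w)\,dt\le C\varepsilon\qquad(0<\delta\le1/2).$$

*Proof* By the Riesz representation [22], $v$ is the sum of the Poisson integral of a positive measure $\nu$ and the Green potential of a positive measure $\mu$. Evaluation at $w_0$ gives
$$\int d\nu+\int(1-|\zeta|)\,d\mu(\zeta)\le C\varepsilon .$$
The Poisson kernel is at most $2/\delta$ on the circles in question. For $|w|=t$ and $|\zeta|=s$, the Green kernel is at most
$$\log\frac{1-ts}{|t-s|}\le\log\Big(1+\frac{2(1-\max(t,s))}{|t-s|}\Big).$$
If $1-s\ge\delta/2$, its integral in $t$ is at most $C\delta\le2C(1-s)$. If $1-s<\delta/2$, the integrand is at most $4(1-s)/\delta$. Integrating against $\nu$ and $\mu$ proves the lemma. $\square$

**Theorem 5.2** *Let $P$ be a weakly irreducible nonnegative homogeneous polynomial map of degree $d\ge2$. There is an index $j$ with the following property. Multiply $P_j$ by $w$, and list the eigenvalues of the resulting map with multiplicity, so that $|\lambda_1(w)|\ge|\lambda_2(w)|\ge\cdots$. Then, for $0<\delta\le1/2$,*
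$$\frac1\delta\int_{1-2\delta}^{1-\delta}\Big(1-\frac{|\lambda_2(w)|}{|\lambda_1(w)|}\Big)dw\le\frac C{\delta n},$$
*where $C$ is an absolute constant.*

*Proof* All constants in this proof are absolute, and we may assume that $n$ is large. After a diagonal scaling, $P(\mathbf 1)=\mathbf 1$. Then $M=P'(\mathbf 1)/d$ is an irreducible stochastic matrix. Let $\pi$ be its stationary distribution, and choose $j$ with $\pi_j\le1/n$.

For $z>0$ the inequality of the means gives $\log P_i(z)\ge d\,(M\log z)_i$. Hence
$$\sum_i\pi_i\log\big(P_i(z)/z_i^d\big)\ge0 .$$
Taking for $z$ the positive eigenvector of the rescaled map, we get $|\lambda_1(w)|\ge w^{\pi_j}$ for $w>0$.

Now let $w$ be complex, and put
$$v_1=-\log|\lambda_1|,\qquad v_2=-\log|\lambda_1\lambda_2| .$$
The numbers $|\lambda_1|$ and $|\lambda_1\lambda_2|$ are the spectral radii of the companion matrix of the characteristic polynomial and of its second exterior power. So $v_1$ and $v_2$ are superharmonic by Vesentini's theorem [22, Sect. 6.4]. They are nonnegative for $|w|\le1$, as one sees at a coordinate of maximal modulus of an eigenvector.

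Since $v_1(1/2)\le1/n$, Lemma 5.1 provides $t\in(0,1/2)$ such that $v_1\le C_3/n$ on the circle $|w|=t$. We claim that
$$v_2(w_0)\le2C_3/n\quad\text{for some } |w_0|\le1/2. \tag{5.3}$$
This is clear if $|\lambda_1|=|\lambda_2|$ somewhere on the circle.

Otherwise $\lambda_1$ is holomorphic and nonzero near the circle. Let $L(\theta)$ be the mean of $\log|\lambda_1|$ over $|w|=e^\theta$. For $\theta\le0$ the function $L$ is convex, nondecreasing and nonpositive, and $L(\log t)\ge-C_3/n$. Therefore
$$0\le L'(\log t)\le\frac{C_3}{n\log2}<1 .$$
But $L'(\log t)$ is the winding number of $\lambda_1$ along the circle, which is an integer. Hence it is zero, and $L$ is constant on $(-\infty,\log t]$. Letting $\theta\to-\infty$, we obtain $v_1(0)\le C_3/n$.

At $w=0$ the $j$-th form in the resultant is $\lambda x_j^d$. So every nonzero eigenvalue has multiplicity divisible by $d\ge2$, and $v_2(0)=2v_1(0)$. This proves (5.3).

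Finally, $1-|\lambda_2|/|\lambda_1|\le v_2-2v_1\le v_2$. The theorem follows from (5.3) and Lemma 5.1. $\square$

Theorem 5.2 fails for $d=1$, since the all-ones matrix keeps rank one when a row is rescaled.

## 6 Comments

For symmetric tensors our results settle the relation between $r$ and the power method. By [11], the power method applied to $P(x)+\rho x^{[d]}$ has the local convergence factor $1-\gamma/2$. Lemma 4.1 gives $\gamma\ge c(1-r/\rho)$, so slow convergence forces $r$ to be close to $\rho$. The converse fails, because $1-r/\rho=O(1/n)$ however fast the method converges. This applies to the first two test families of [18], which are gradient maps.

We have made no attempt to optimize the dependence of the constants on $d$. Two questions remain open. Theorem 4.3 gives exponentially many eigenvalues only when $\gamma$ is bounded below, and we do not know whether this assumption is needed. For general nonnegative maps, Theorems 5.1 and 5.2 do not decide whether $1-|\lambda_2|/|\lambda_1|$ tends to zero uniformly as $n\to\infty$ without any perturbation.
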